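\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\jhat}{\widehat{\jmath}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Volume Optimality in Conformal Prediction without VC Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
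\maketitle

\begin{abstract}
Conformal prediction guarantees coverage for every distribution, but by itself it does not control the size of its output. Gao, Shan, Srinivas and Vijayaraghavan showed that a conformalized dynamic program has nearly the least volume among unions of $k$ intervals, again for every distribution. Their proof passes through a supervised theorem and invokes the logarithm-free Vapnik--Chervonenkis inequality, which rests on covering numbers and chaining. We give a direct proof with a single lemma, obtained by telescoping a random walk confined between two walls. The only outside input is the bounded differences inequality. The argument needs fewer hypotheses, shows that the unspecified constant in the theorem can be taken to be $1$, and gives a smaller failure probability. We also give short proofs of the accompanying impossibility theorem and of the supervised theorem.
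\end{abstract}

\section{Introduction}

A conformal method turns a sample into a set $\Chat$ that contains a fresh observation $Y$ with prescribed probability \citep{vovk}:
\[
\PP(Y\in\Chat)\ge 1-\alpha .
\]
Such a set is informative only if it is small. \citet{gao} measure size by Lebesgue volume and compare $\Chat$ with the best union of $k$ intervals. Their main contribution (Theorem~2.5 there) is an efficient method that matches this benchmark for every distribution on $\R$, once the benchmark's coverage level is raised by $O(\sqrt{(k+\log n)/n})$.

The difficulty is to show that $k$ intervals fitted to $n$ points do not overfit. A union bound over the possible endpoints costs $\sqrt{k\log(en/k)/n}$, which is too much when $k$ grows. \citet{gao} cite a VC bound from \citet{devroye}, where the logarithm is removed by a covering estimate for VC classes followed by chaining.

\medskip
\noindent{\bf Question:} {\em Does distribution-free volume optimality, at its full rate, have a short proof that avoids this machinery?}

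\subsection{Our Results}

\paragraph{A Direct Proof of Restricted Volume Optimality.}
It does (Theorem~\ref{thm:main}). The conformal set lies inside the fitted intervals as soon as those intervals catch enough calibration points. Hence it is enough to compare the two halves of the data, and swapping points between the halves turns this into a question about random signs. We let the signs drive a walk on $\{0,\dots,h\}$ that refuses any step out of this range. The signs in $k$ intervals add up to at most $kh$ plus the number of refused upward steps, and that number has mean $n/(2(h+1))$. Choosing $h$ gives the bound $\sqrt{2kn}$. This calculation takes the place of the Sauer--Shelah lemma, the covering estimate and chaining. The supervised theorem is not used.

\paragraph{The Companion Theorems.}
We prove the impossibility theorem of \citet{gao} by a birthday argument, in place of their chi-squared computation (Theorem~\ref{thm:imp}). We also condense the proof of their supervised theorem, keeping its constants (Theorem~\ref{thm:sup}). That theorem has to be read with the estimated CDF held fixed; we show by example that it is false otherwise.

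\subsection{Paper Organization}

Sections~\ref{sec:un} and~\ref{sec:su} state the results without and with covariates. Appendix~\ref{app:related} compares them with earlier work and credits the ingredients. Appendix~\ref{app:example} gives the example, and Appendix~\ref{app:proofs} contains the proofs.

\section{Unsupervised Setting}\label{sec:un}

\subsection{Volume Benchmarks}

Let $\calC_k$ be the family of unions of at most $k$ intervals, where a point counts as an interval. For a distribution $P$ on $\R$, put
\[
\opt(P,t)=\inf\{\vol(C):P(C)\ge t\},\qquad
\opt_k(P,t)=\inf\{\vol(C):C\in\calC_k,\ P(C)\ge t\},
\]
with $\inf\emptyset=\infty$. Throughout, $\alpha\in(0,1)$, $k\ge1$, and logarithms are natural. Membership in a data-dependent set is assumed jointly measurable in the point and the data.

\subsection{Impossibility of Unrestricted Volume Optimality}

No method with distribution-free coverage can compete with the first benchmark.

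\begin{theorem}\label{thm:imp}
Suppose $\Chat=\Chat(Y_1,\dots,Y_n)$ has $\PP(Y_{n+1}\in\Chat)\ge1-\alpha$ whenever $Y_1,\dots,Y_{n+1}$ are i.i.d. For every $\eta\in(0,1)$ there is a distribution $P$ with a density on $[0,1]$ under which
\[
\E\,\vol(\Chat)\ge 1-\alpha-\eta\qquad\text{and}\qquad \opt(P,1)\le\eta .
\]
\end{theorem}

Taking $\eta<(1-\alpha)/2$ gives $\E\,\vol(\Chat)>\opt(P,1-\alpha+\varepsilon)$ for all $\varepsilon\in(0,\alpha)$, which implies Theorem~2.1 of \citet{gao}.

\subsection{Unions of $k$ Intervals}

The second benchmark is attainable because a union of $k$ intervals cannot correlate strongly with noise.

\begin{lemma}\label{lem:walk}
For real numbers $y_1,\dots,y_n$ and independent uniform signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$,
\[
\E\sup_{C\in\calC_k}\sum_{i=1}^n\sigma_i\,\I\{y_i\in C\}\le\sqrt{2kn}.
\]
\end{lemma}

The benchmark is also easy to compute for the empirical distribution $\PP_n$ of $Y_1,\dots,Y_n$. We record a routine dynamic program so that the whole method can be checked here.

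\begin{proposition}\label{prop:dp}
For $t\in(0,1]$, a set $S\in\calC_k$ with $\PP_n(S)\ge t$ and $\vol(S)=\opt_k(\PP_n,t)$ can be found with $O(kn^2)$ arithmetic operations and comparisons.
\end{proposition}

\subsection{Conformalized Dynamic Programming}

The sample now has size $2n$. Let $\PP_n$ and $\PP_n'$ be the empirical distributions of the training half $Y_1,\dots,Y_n$ and the calibration half $Y_{n+1},\dots,Y_{2n}$. Fix $\delta>0$ and $\gamma\ge0$ with $3\delta+\gamma+1/n\le\alpha$, and write
\begin{equation}\label{eq:param}
\tau=1-\alpha+\frac1n+3\delta,\qquad r=\lceil(n+1)(1-\alpha)\rceil .
\end{equation}
Then $\tau\le1$ and $1\le r\le n$.

\begin{assumption}\label{as:un}
The sets $S_1\subset\dots\subset S_m\subset\R$ depend only on the training half. One of them, denoted $S^*$, satisfies
\[
S^*\in\calC_k,\qquad \PP_n(S^*)\ge\tau,\qquad \vol(S^*)\le\opt_k(\PP_n,\tau+\gamma).
\]
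\end{assumption}

This is Assumption~2.4 of \citet{gao}, without its requirements that $\PP_n(S_j)=j/m$ and $S_j\in\calC_k$ for every $j$. It can be met for every sample, including samples with ties. Take $S^*$ from Proposition~\ref{prop:dp} with $t=\tau$, and let the other sets be neighborhoods of $S^*$ of increasing radius.

Put $S_{m+1}=\R$. The method returns the first set that catches $r$ calibration points:
\begin{equation}\label{eq:def}
\Chat=S_{\jhat},\qquad \jhat=\min\{j\in[m+1]:n\PP_n'(S_j)\ge r\}.
\end{equation}
This is exactly the set $\Chat_{\rm CP-DP}$ of \citet{gao}. Indeed, their score $\sum_{j\le m}\I\{y\in S_j\}$ equals $m+1-J(y)$, where $J(y)=\min\{j:y\in S_j\}$. They keep the points whose score is at least the $\lfloor(n+1)\alpha\rfloor$-th smallest calibration score. As $r=n+1-\lfloor(n+1)\alpha\rfloor$, these are the points where $J$ is at most its $r$-th smallest calibration value, and that value is $\jhat$.

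\begin{theorem}[Main theorem]\label{thm:main}
Let $Y_1,\dots,Y_{2n+1}$ be i.i.d.\ from any distribution $P$ on $\R$. Suppose Assumption~\ref{as:un} holds with $\delta\ge\sqrt{(k+\log n)/n}$. Then the set \eqref{eq:def} satisfies:
\begin{enumerate}
\item Coverage: $\PP(Y_{2n+1}\in\Chat)\ge1-\alpha$.
\item Restricted volume optimality: with probability at least $1-n^{-1}-n^{-2}\ge1-2\delta$,
\[
\vol(\Chat)\le\opt_k\Big(P,\,1-\alpha+\frac1n+4\delta+\gamma\Big).
\]
\end{enumerate}
\end{theorem}

Theorem~2.5 of \citet{gao} assumes $\delta\gg\sqrt{(k+\log n)/n}$ and gives the same volume bound with probability $1-2\delta$.

\section{Supervised Setting}\label{sec:su}

\subsection{Problem Setting}

Let $(X_i,Y_i)$, $i\in[2n+1]$, be i.i.d.\ in $\mathcal X\times\R$, and abbreviate the last pair to $(X,Y)$. Write $F_x$ for the conditional law of $Y$ given $X=x$, and $\Fhat_x$ for an estimate built from the training half. We hold this estimate fixed: \emph{all probabilities in this section, in hypotheses and conclusions alike, are conditional on the training half.} The parameters are as in \eqref{eq:param}. The following combines Assumptions~3.1 and~3.2 of \citet{gao}.

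\begin{assumption}\label{as:su}
For each $x$, the sets $S_1(x)\subset\dots\subset S_m(x)$ belong to $\calC_k$ and are determined by $\Fhat_x$. In addition:
\begin{enumerate}
\item $\Fhat_x(S_j(x))=j/m$ for all $j\in[m]$.
\item Some $j^*\in[m]$, which may depend on $x$, has $j^*/m\ge\tau$ and $\vol(S_{j^*}(x))\le\opt_k(\Fhat_x,\tau+\gamma)$.
\item $\PP(X\in G)\ge1-\delta$, where $G=\{x:\sup_{C\in\calC_k}|\Fhat_x(C)-F_x(C)|\le\delta\}$.
\end{enumerate}
\end{assumption}

Put $S_{m+1}(x)=\R$ and $\Chat(x)=S_{\jhat}(x)$, where $\jhat$ is the least $j$ such that $Y_i\in S_j(X_i)$ for at least $r$ calibration pairs. As before, this is their set $\Chat_{\rm DCP-DP}(x)$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Theorem~3.3 of \citealp{gao}]\label{thm:sup}
Suppose Assumption~\ref{as:su} holds with $\delta^2\ge\log(2\sqrt n)/(2n)$. Then:
\begin{enumerate}
\item Marginal coverage: $\PP(Y\in\Chat(X))\ge1-\alpha$.
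\item Approximate conditional coverage: $\PP(Y\in\Chat(X)\mid X)\ge1-\alpha-3\delta$ with probability at least $1-\delta$.
\item Conditional restricted volume optimality: with probability at least $1-2\delta$,
\[
\vol(\Chat(X))\le\opt_k\Big(F_X,\,1-\alpha+\frac1n+4\delta+\gamma\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{gao} do not state the conditioning, but their proof uses it. They apply Hoeffding's inequality to calibration indicators that in general are independent only given the training half. If the probabilities also average over that half, parts 2 and 3 can both fail (Appendix~\ref{app:example}). Theorem~\ref{thm:main} needs no such convention: its probabilities are over all the data.
\end{remark}

\section{Conclusion}

Distribution-free volume optimality for unions of $k$ intervals follows from exchangeability, bounded differences and one telescoping sum. The sum uses the order of the real line, so the argument does not replace VC theory for general set families.

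\appendix

\section{Related Work}\label{app:related}

\paragraph{Comparison to \citet{gao}}
The method and the original forms of all three theorems are theirs, as is the observation that $\Chat\subset S^*$ once $S^*$ catches enough calibration points. We know of no later simplification of their proofs. Written out in full, their proof of the main theorem consists of the supervised analysis together with symmetrization, the Sauer--Shelah lemma, a covering estimate, chaining and bounded differences. Ours keeps symmetrization and bounded differences and adds Lemma~\ref{lem:walk}. The second sample needed for the classical symmetrization step is the calibration half itself.

For impossibility, they choose a random union of grid cells, condition on its size, and bound a chi-squared divergence. We use the sample--resample construction, a standard source of distribution-free hardness results \citep[Chapter~4]{abb}, with a small perturbation that gives the hard distribution a density. Our proof of Theorem~\ref{thm:sup} is a shorter arrangement of their argument, which builds on \citet{cwz}; we claim no new idea there.

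\paragraph{Comparison to work on reflected walks}
The order $\sqrt{kn}$ in Lemma~\ref{lem:walk} is classical. So is the walk in its proof, which is a queue with a finite buffer. The pathwise inequality is a discrete form of the easy direction of the link between truncated variation and two-sided Skorokhod reflection \citep{loch,milos}. The same walk is the finite-capacity carrier of the box-ball system \citep[see][]{lewis}. After rescaling it is also projected online gradient descent, whose regret against a moving comparator was bounded by \citet{zink}. \citet{rs} develop the general passage from such pathwise bounds to probabilistic ones. Our contribution is to use this walk, started from its stationary law, as the entire complexity argument for volume optimality.

\paragraph{Other Related Work}
\citet{scott} learn minimum volume sets through uniform convergence. \citet{lebars} compare conformal intervals with an oracle at a raised coverage level. The description of conformal prediction through nested sets follows \citet{gupta}, and the rank argument for coverage is standard \citep{vovk}. The two-table recurrence behind Proposition~\ref{prop:dp} is of a standard kind; \citet{zhang} use one of the same form for ordinal labels.

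\section{The Supervised Theorem Requires a Fixed Estimator}\label{app:example}

In this appendix only, the probabilities in Assumption~\ref{as:su} and Theorem~\ref{thm:sup} also average over the training half. Let $X$ and $Y$ be independent and uniform on $[0,1]$. Take $k=1$, $\alpha=1/2$, $\delta=\gamma=0.01$ and $m=100$, and let $n\to\infty$. Let $H$ be the event $\{X_1\le0.1\}$. Set $a(x)=2$ if $H$ occurs and $x\le0.1$, and $a(x)=0$ otherwise. Let $\Fhat_x$ be uniform on $[a(x),a(x)+1]$, and let $S_j(x)=[a(x),a(x)+j/100]$. The estimate is wrong with joint probability $0.01=\delta$, and the other hypotheses hold for large $n$ with $j^*=54$.

On $H$, the $j$-th set catches a calibration point with probability $0.009j$ for $j\le100$. So $\jhat=56$ with probability tending to one. The volume is then $0.56$, while the benchmark is $0.55+1/n$. Thus part 3 fails with probability at least $0.1-o(1)>2\delta$.

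Off $H$, we have $\jhat\le51$ with probability tending to one. For every $x\le0.1$, the coverage given $X=x$ is therefore at most $0.9\cdot0.51+o(1)<0.47=1-\alpha-3\delta$. Thus part 2 fails with probability at least $0.1>\delta$.

\section{Proofs}\label{app:proofs}

We use one outside result, the bounded differences inequality \citep{mcd}. If a function $f$ of $N$ independent random variables changes by at most $c$ when any one variable is changed, then
\begin{equation}\label{eq:bd}
\PP(f>\E f+u)\le\exp\big(-2u^2/(Nc^2)\big)\qquad\text{for all }u\ge0.
\end{equation}
A special case is Hoeffding's inequality: an average of $n$ independent indicators falls more than $\delta$ below its mean with probability at most $e^{-2n\delta^2}$.

\subsection{Proof of Theorem~\ref{thm:imp}}

\begin{proof}
Choose an integer $N\ge n^2/\eta$. Independently draw $Z_1,\dots,Z_N$ uniformly from $[0,1]$, indices $I_1,\dots,I_n$ uniformly from $[N]$, and $U_1,\dots,U_n$ uniformly from $[0,\eta/N]$. Put
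\[
Y_i=(Z_{I_i}+U_i)\bmod1,\qquad V=\vol\big(\Chat(Y_1,\dots,Y_n)\cap[0,1]\big).
\]
The indices are distinct with probability at least $1-\binom n2/N\ge1-\eta$. Given distinct indices, the $Y_i$ are i.i.d.\ uniform, and for uniform data the mean of $V$ is the coverage probability. Hence $\E V\ge(1-\eta)(1-\alpha)$, and some value of $Z$ has $\E[V\mid Z]\ge1-\alpha-\eta$. Given this $Z$, the $Y_i$ are i.i.d.\ from a distribution $P$ that has a density and is carried by a set of volume at most $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main} (coverage)]
The numbers $J(Y_{n+1}),\dots,J(Y_{2n+1})$ are exchangeable. The test point is missed exactly when the last number strictly exceeds at least $r$ of the others. At most $n+1-r$ entries of a list of length $n+1$ can do so. A miss therefore has probability at most $(n+1-r)/(n+1)\le\alpha$.
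\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (restricted volume optimality)]
Let $D=\sup_{C\in\calC_k}(\PP_n(C)-\PP_n'(C))$. It is measurable, since it depends only on the order and ties among the observations. Take independent uniform signs $\sigma_i$, and swap $Y_i$ with $Y_{n+i}$ whenever $\sigma_i=-1$. This preserves the law of the data, so
\[
n\,\E D=\E\sup_{C\in\calC_k}\sum_{i=1}^n\sigma_i\big(\I\{Y_i\in C\}-\I\{Y_{n+i}\in C\}\big)\le2\sqrt{2kn},
\]
by Lemma~\ref{lem:walk} applied to each half, conditionally on the data. Changing one of the $2n$ observations moves $D$ by at most $1/n$. By \eqref{eq:bd} and Cauchy--Schwarz, outside an event of probability at most $1/n$,
\[
D\le\frac{\sqrt{8k}+\sqrt{\log n}}{\sqrt n}\le3\sqrt{\frac{k+\log n}{n}}\le3\delta .
\]
In that case the integer $n\PP_n'(S^*)$ is at least $n(\tau-3\delta)=n(1-\alpha)+1\ge(n+1)(1-\alpha)$, hence at least $r$. So $\Chat\subset S^*$.

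Now fix $C\in\calC_k$ with $P(C)\ge\tau+\gamma+\delta$; if there is none, the claimed bound is infinite. By Hoeffding's inequality, $\PP_n(C)\ge\tau+\gamma$ outside an event of probability at most $e^{-2n\delta^2}\le n^{-2}$. In that case $\vol(S^*)\le\vol(C)$ by Assumption~\ref{as:un}. Therefore
\[
\PP\big(\vol(\Chat)>\vol(C)\big)\le n^{-1}+n^{-2}.
\]
Let $\vol(C)$ decrease to $\opt_k(P,\tau+\gamma+\delta)$ along a sequence of such sets. The events increase, so the bound passes to the limit. Finally, $n^{-1}+n^{-2}\le2\delta$ because $\delta\ge n^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup}}

\begin{proof}
Part 1 is the rank argument above, applied to the numbers $\min\{j:Y_i\in S_j(X_i)\}$.

For $j\in[m+1]$, put $t_j=\min(j/m,1)$ and $p_j=\PP(Y\in S_j(X))$. Then
\begin{equation}\label{eq:close}
|F_x(S_j(x))-t_j|\le\delta\quad\text{for }x\in G,\qquad\text{and}\qquad|p_j-t_j|\le2\delta.
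\end{equation}
The first bound holds by the definition of $G$. The second follows by averaging, since $\PP(X\notin G)\le\delta$.

The index $\jhat$ is independent of $(X,Y)$, so part 1 says that $\E p_{\jhat}\ge1-\alpha$. By \eqref{eq:close}, the coverage given $X=x\in G$ is
\[
\E F_x(S_{\jhat}(x))\ge\E p_{\jhat}-3\delta\ge1-\alpha-3\delta .
\]
This is part 2.

For part 3, let $j_0=\lceil m\tau\rceil$, so that $p_{j_0}\ge\tau-2\delta$. The condition on $\delta$ gives $e^{-2n\delta^2}\le1/(2\sqrt n)\le\delta$. By Hoeffding's inequality, with probability at least $1-\delta$, at least $n(\tau-3\delta)\ge(n+1)(1-\alpha)$ calibration pairs have $Y_i\in S_{j_0}(X_i)$. Then $\jhat\le j_0\le j^*$, and every $x\in G$ satisfies
\[
\vol(\Chat(x))\le\opt_k(\Fhat_x,\tau+\gamma)\le\opt_k(F_x,\tau+\gamma+\delta),
\]
because a set feasible for the last problem is feasible for the middle one. The event $X\notin G$ adds at most $\delta$ to the failure probability.
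\end{proof}

\subsection{Proofs of Lemma~\ref{lem:walk} and Proposition~\ref{prop:dp}}

In both proofs, label the points so that $y_1\le\dots\le y_n$, and call a set of consecutive indices a \emph{block}. For $C\in\calC_k$, the components of $C$ split $\{i:y_i\in C\}$ into at most $k$ disjoint blocks.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $h=\lfloor\sqrt{n/(2k)}\rfloor$, and draw $R_0$ uniformly from $\{0,\dots,h\}$, independently of the signs. Put $R_i=R_{i-1}+\sigma_i$ if this lies in $\{0,\dots,h\}$, and $R_i=R_{i-1}$ otherwise. The transition matrix is symmetric, so every $R_i$ is uniform. Hence $O_i=\I\{R_{i-1}=h,\ \sigma_i=1\}$ has mean $1/(2(h+1))$. Whether step $i$ is taken or refused,
\[
\sigma_i\le R_i-R_{i-1}+O_i .
\]
Over a block, the differences $R_i-R_{i-1}$ telescope to at most $h$. Thus every $C\in\calC_k$ satisfies
\[
\sum_{i=1}^n\sigma_i\,\I\{y_i\in C\}\le kh+\sum_{i=1}^nO_i .
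\]
The right side does not depend on $C$, and its mean is $kh+n/(2(h+1))\le2\sqrt{kn/2}=\sqrt{2kn}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Give the block $\{a,\dots,b\}$ the cost $y_b-y_a$. The blocks of a set $C\in\calC_k$ cost at most $\vol(C)$ in total. Conversely, the intervals $[y_a,y_b]$ cover the points of any family of blocks, with volume at most its cost. It therefore suffices to find the cheapest family of at most $k$ disjoint blocks containing at least $nt$ indices.

Let $A(i,\ell,c)$ be the least cost of at most $\ell$ disjoint blocks in $[i]$ containing exactly $c$ indices. Let $B(i,\ell,c)$ be the same minimum when index $i$ must be used. Set $A(0,\ell,0)=0$ for $\ell\ge0$. All other entries with $i=0$, and all entries with a negative argument, are $\infty$. Index $i$ opens a block, extends one, or is unused. So, with $y_0=y_1$,
\begin{align*}
B(i,\ell,c)&=\min\{A(i-1,\ell-1,c-1),\ B(i-1,\ell,c-1)+y_i-y_{i-1}\},\\
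A(i,\ell,c)&=\min\{A(i-1,\ell,c),\ B(i,\ell,c)\}.
\end{align*}
There are $O(kn^2)$ entries, each computed in constant time. The optimum is $\min_{c\ge nt}A(n,k,c)$, and tracing back the choices recovers the intervals.
\end{proof}

\end{document}
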